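# A Horizon-Independent JUMP Rule for Satisfiability Checking of Signal Temporal Logic Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal Temporal Logic (STL) requirements often span many time steps, so satisfiability procedures need to skip time. Zamponi, Lammel, Bartocci and Chiari recently gave a sound and complete tableau for bounded discrete-time STL with a JUMP rule for this purpose. Their rule is guarded, and on a formula with nine syntax nodes their tableau still grows exponentially with the horizon.

We present a tableau whose JUMP rule needs no conflict guards. It is **sound** and **complete** for discrete-time STL with bounded and unbounded operators, and it has a **size guarantee**. For a formula $\varphi$ in normal form we define an effective size $N$. It counts the syntax nodes, and charges each bounded operator nested in an invariant the smaller of two costs: the bits needed to track it, and the number of times its interval fits in the stretch of time on which it is required. All other interval bounds are free of charge. The tableau makes at most $8N$ jumps on a branch, has $2^{O(N^2)}$ nodes, and decides satisfiability in time $2^{O(N^2)}|\varphi|^{O(1)}$, with bounds written in binary.

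Under the Exponential Time Hypothesis, no algorithm runs in time $2^{o(N^2)}|\varphi|^{O(1)}$. We also show that, for downward-closed restrictions on nested bounded operators that allow *next*, unbounded charges make satisfiability PSPACE-complete or NEXPTIME-complete already for one formula whose interval bounds are the only input.

## 1 Introduction

Signal Temporal Logic (STL) [16] is widely used to state timing requirements on cyber-physical systems. Whether a set of requirements is consistent, and whether one of them follows from the others, are both satisfiability questions. In discrete time, interval bounds count samples. A long mission or a fast clock therefore produces large bounds even when the requirements are short.

**Example.** A controller sampled $s$ times per second receives requests $r$ and issues grants $g$. Writing $\mathsf X$ for *next*, consider

$$
\begin{aligned}
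\varphi_1&=\mathsf G_{[0,1000s]}\big(r\to\mathsf F_{[0,100s]}\,g\big),\\
\varphi_2&=\mathsf G_{[0,1000s]}\big(g\to\mathsf X\neg g\big),\\
\varphi_3&=\mathsf F_{[500s,700s]}\,\mathsf G_{[0,200s]}\big(r\land\neg g\big).
\end{aligned}
$$

Their conjunction is inconsistent for a reason that has nothing to do with $s$. We would like a tableau whose size is bounded independently of $s$.

Melani, Bartocci and Chiari [18] introduced a tableau for bounded STL with a JUMP rule that skips instants. Zamponi, Lammel, Bartocci and Chiari [26] corrected that rule and proved the resulting tableau sound and complete. Their theorem does not promise that a jump is ever taken. The rule discards the obligations raised at skipped instants, so guards must disable it whenever these might cause a conflict. On the unsatisfiable formula

$$
\varphi_H=\mathsf G_{[0,H]}(p\lor q)\land\mathsf F_{[0,H]}(\neg p\land\neg q)
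$$

it never applies, and the tableau has at least $2^H$ nodes (Proposition 3).

Our rule keeps the skipped obligations. Operators that are cheap to track go into a finite memory, whose repetitions are summarized by an arithmetic progression. For each other operator, all instances raised during a jump are merged into one obligation with symbolic endpoints. The cost is measured by the *effective size* $N$ of Section 3. We have $N=9$ for every $\varphi_H$, and $N\le27$ for $\varphi_1\land\varphi_2\land\varphi_3$ at every sampling rate.

For discrete-time formulas in the normal form of Section 3, we contribute:

1. a sound and complete tableau that also covers unbounded operators (Theorems 5 and 6);
2. bounds of $8N$ jumps per branch, $2^{O(N^2)}$ nodes and $2^{O(N^2)}|\varphi|^{O(1)}$ total time, so that the horizon matters only through $N$ and the bit length $|\varphi|$ (Theorem 7);
3. a matching time lower bound under the Exponential Time Hypothesis (Theorem 9); and
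4. a trichotomy showing that, among downward-closed restrictions on nested bounded operators that allow *next*, the tableau is efficient in every case where an algorithm can be, unless P = PSPACE (Theorem 10).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the tableau, Section 5 states the lower bounds, and Section 6 concludes. Proofs not given in the text are in Appendices A and B.

## 2 Related Work

**Tableau-based approaches.** The closest works are [18, 26], which build on Reynolds' tableau for LTL [19]. Neither bounds the tableau independently of the horizon. Tree-shaped tableaux for timed logics with unbounded operators are given in [11]; their rules do not accelerate repeated behaviour.

**Merging obligations.** The observation that boundedly many witnesses serve all nearby instances of an operator is due to Alur, Feder and Henzinger [1]. Recent constructions that merge obligations include the MITL procedure of Bouyer, Srivathsan and Vishwanath [6] and the continuous-time STL tableau of Yu, Lee and Bae [25]. We use this idea, as well as the standard splitting of a timed until into an untimed until and a deadline. These works bound the obligations pending at one moment and leave the timing to a region or reachability analysis. We bound the obligations along a whole model and include the timing in the cost. The difference is essential: by Theorem 10, one formula with only *next* and intervals $[0,b]$ is already PSPACE-hard as its bounds vary.

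**Symbolic time.** The encodings in [4, 20] use variables for the instants at which a signal changes, given a bound on their number. Our models may change at every instant. Cutting a run into boundedly many segments also underlies the analysis of flat fragments of MTL in [5]. The description of walk lengths by short arithmetic progressions is due to Chrobak [8], with a correction by To [23]; Lemma 4 is a version of it. Presburger descriptions of durations were used for parametric model checking in [7].

**Complexity.** Li, Vardi and Rozier [15] proved that satisfiability of Mission-time LTL (MLTL) is NEXPTIME-complete, and PSPACE-complete when intervals start at $0$. Theorem 10 obtains such hardness from a single formula shape. It uses the row encoding of [2] and represents counters by time offsets, in the spirit of [3]. Theorem 9 combines Chinese remaindering as in [22] with staged routing in the style of Clos [9]. The use of routing for lower bounds on sparse constraint problems goes back to Marx [17].

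## 3 Background

**Signal Temporal Logic.** A signal is a map $w:\mathbb N\to\mathbb R^d$. A *literal* $\lambda$ is $\top$, a linear constraint with rational coefficients on the current value, or the negation of one of these. Boolean propositions are a special case. All intervals are sets of integers. Formulas in *normal form* are given by

$$
\varphi::=\lambda\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\mathsf F_{[a,b]}\varphi\mid\mathsf G_{[a,b]}\varphi\mid\varphi\;\mathsf{sU}_{[0,b]}\,\varphi\mid\varphi\;\mathsf{sR}_{[0,b]}\,\varphi ,
$$

where $a\le b$ are natural numbers, except that $b=\infty$ is allowed in the last two cases. At time $t$:

- $\mathsf F_{[a,b]}\beta$ holds if $\beta$ holds somewhere in $[t+a,t+b]$;
- $\mathsf G_{[a,b]}\alpha$ holds if $\alpha$ holds throughout $[t+a,t+b]$;
- $\alpha\;\mathsf{sU}_{[0,b]}\,\beta$ holds if $\beta$ holds at some $s\in[t,t+b]$ and $\alpha$ holds throughout $[t,s-1]$;
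- $\beta\;\mathsf{sR}_{[0,b]}\,\alpha$ holds if, for all $s\in[t,t+b]$, $\alpha$ holds at $s$ or $\beta$ holds somewhere in $[t,s-1]$.

We call $\alpha$ the *invariant* and $\beta$ the *target*. A formula is satisfiable if it holds at time $0$ on some signal. We write $\mathsf X^a$ for $\mathsf F_{[a,a]}$ and $\mathsf X$ for $\mathsf X^1$.

The tableaux of [18, 26] take formulas in *strict normal form*, into which every STL formula can be rewritten. Passing from it to our form adds at most two nodes per operator. A strict until or release over $[a,b]$ is $\mathsf X^a$ applied to the same operator over $[0,b-a]$, and unbounded $\mathsf F$ and $\mathsf G$ are special cases of until and release. All sizes refer to our normal form: $n$ is the number of nodes of the syntax tree, and $|\varphi|$ is the length with numbers in binary.

**Effective size.** An operator with interval $[a,b]$ has *offset* $a$ and *width* $\ell=b-a$. Every subformula occurrence has a *span* $W\in\mathbb N\cup\{\infty\}$, defined from the top down.

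- The whole formula has span $0$, and Boolean connectives pass their span to their operands.
- A temporal operator of span $W$ and width $\ell$ gives its invariant span $W+\ell$. It gives its target span $W+\ell$ if $W>0$, and span $0$ if $W=0$.

For a bounded operator $\psi$, define the *memory cost* and the *repetition number*

$$
\mu(\psi)=a+\lceil\log_2(\ell+1)\rceil,\qquad \rho(\psi)=\Big\lfloor\frac{W(\psi)}{\ell+1}\Big\rfloor ,
$$

with $\rho=\infty$ if $W=\infty$. The *effective size* of $\varphi$ is

$$
N=n+\sum_{\psi\text{ bounded operator}}\min\big(\mu(\psi),\rho(\psi)\big).
$$

A bounded operator is *outer* if it lies inside no invariant. Outer operators have span $0$, so they contribute nothing to the sum, whatever their bounds. Each $\mathsf X$ contributes at most $1$. In the example, $n=17$ and $\mathsf F_{[0,100s]}$ has $\rho=9$, which gives $N\le27$.

## 4 Tree-Shaped Tableau

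We first restate the basic tableau in relative time. We then show the limits of the guarded rule and present the new one.

### 4.1 Basic Tableau

Let $\mathsf U$ and $\mathsf R$ denote $\mathsf{sU}$ and $\mathsf{sR}$ with $b=\infty$. Considering the first instant at which $\beta$ holds gives

$$
\alpha\;\mathsf{sU}_{[0,b]}\,\beta\equiv(\alpha\,\mathsf U\,\beta)\land\mathsf F_{[0,b]}\beta,\qquad
\beta\;\mathsf{sR}_{[0,b]}\,\alpha\equiv(\beta\,\mathsf R\,\alpha)\lor\mathsf G_{[0,b]}\alpha. \tag{1}
$$

The *closure* of $\varphi$ consists of its subformula occurrences and, for each until and release, the two auxiliary formulas on the right of (1). These share the occurrences $\alpha$ and $\beta$, and the second is omitted when $b=\infty$. We treat the original until as the conjunction, and the original release as the disjunction, of its auxiliary formulas. The symbols $\mathsf U,\mathsf R$ always refer to auxiliary formulas. The closure has at most $3n$ elements.

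The $\mathsf F$- and $\mathsf G$-formulas of the closure are its *timers*. There is one for each bounded operator, from which it inherits $W$, $\mu$ and $\rho$.

A *label* is a subset $L$ of the closure such that:

- its literals are jointly satisfiable;
- it contains all operands of each of its conjunctions and some operand of each of its disjunctions;
- with $\alpha\,\mathsf U\,\beta$ it contains $\alpha$ or $\beta$, and with $\beta\,\mathsf R\,\alpha$ it contains $\alpha$.

Labels play the role of fully expanded nodes. A *schedule* is a sequence of labels $L_0L_1\cdots$ such that:

- **(S1)** $\varphi\in L_0$;
- **(S2)** if $L_t$ contains $\alpha\,\mathsf U\,\beta$ or $\beta\,\mathsf R\,\alpha$, but not $\beta$, then $L_{t+1}$ contains that formula;
- **(S3)** if $\alpha\,\mathsf U\,\beta\in L_t$, then $\beta\in L_s$ for some $s\ge t$;
- **(S4)** if $\mathsf F_{[a,b]}\beta\in L_t$, then $\beta\in L_s$ for some $s\in[t+a,t+b]$, and if $\mathsf G_{[a,b]}\alpha\in L_t$, then $\alpha\in L_s$ for all such $s$.

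Write $D(\psi)=\{t:\psi\in L_t\}$.

**Lemma 1.** *If $\varphi$ has a schedule, it is satisfiable. If $\varphi$ is satisfiable, it has a schedule in which $D(\theta)$ has diameter at most $W(\theta)$ for every timer $\theta$.*

Divide the timers into *stored* and *symbolic* ones, in any way such that every symbolic timer has finite $\rho$. Put

$$
m=3n+\sum_{\theta\text{ stored}}\mu(\theta),\qquad B=8\sum_{\theta\text{ symbolic}}\big(\rho(\theta)+1\big).
$$

A *memory* $q$ consists of a subset $C$ of the closure and, for each stored timer $\theta$ with interval $[a,b]$, a set $A_\theta\subseteq[1,b]$ with at most one element greater than $a$. The elements of $A_\theta$ are the *ages* of pending instances of $\theta$. There are $2^a(\ell+1)$ choices for $A_\theta$, so the number $Q$ of memories is at most $2^m$. The initial memory $q_0$ has $C=\{\varphi\}$ and no ages.

**STEP.** Let $q$ be a memory and $L\supseteq C$ a label. Let $C'$ consist of the $\mathsf U$- and $\mathsf R$-formulas of $L$ whose target is not in $L$. Update each $A_\theta$ as follows.

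1. Add age $0$ if $\theta\in L$. Call an age *active* if it is at least $a$.
2. If $\theta=\mathsf G_{[a,b]}\alpha$ and some age is active, require $\alpha\in L$. Delete all active ages except the smallest, and then delete $b$ if it remains.
3. If $\theta=\mathsf F_{[a,b]}\beta$ and $\beta\in L$, delete all active ages. If $\beta\notin L$, require that $b$ is absent, and delete all active ages except the largest.
4. Increase all remaining ages by one.

If all requirements are met, there is an edge $q\xrightarrow{L}q'$ to the resulting memory. An infinite path is *fair* if each $\mathsf U$-formula is absent from $C$ infinitely often.

**Lemma 2.** *A sequence of labels is read along a fair path from $q_0$ if and only if it satisfies (S1)–(S3), and (S4) for the stored timers.*

### 4.2 The Guarded JUMP Rule and Its Limits

The rule of [26] is disabled at a node if the validity interval of a literal emitted by an active invariant meets that of another literal occurrence in an operator with no active parent. With their shared-variable optimization, only opposite occurrences of a proposition count.

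**Proposition 3.** *The tableau of [26] for $\varphi_H$ has at least $2^H$ nodes, with or without the shared-variable optimization.*

*Proof.* Satisfying the $\mathsf F$ at a time $t<H$ contradicts $p\lor q$. Hence every surviving fully expanded node at time $t$ postpones both operators. The occurrence of $p$ in the invariant has validity interval $(t,t)$, and the occurrence of $\neg p$ under $\mathsf F$ has validity interval $(0,H)$. They meet, so time advances by one step. Both choices in $p\lor q$ survive at each $t<H$, so $2^H$ branches reach time $H$. ∎

### 4.3 A New, Unguarded JUMP Rule

#### 4.3.1 Jump Size Calculation

Let $P$ be a set of symbolic timers and $M$ a subset of the closure. The graph $\mathcal G(P,M)$ has the memories as vertices. Its edges are the STEP edges whose label contains $M$ and contains no symbolic timer outside $P$.

A *progression* from $q$ to $q'$ in this graph is a pair $(c,p)$ with $1\le c\le2Q^2$ and $0\le p\le Q$, such that some walk of length $c$ from $q$ to $q'$ visits a vertex lying on a closed walk of length $p$. For $p=0$ the last condition is trivial.

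**Lemma 4** (cf. [8, 23]). *There is a walk of length $d\ge1$ from $q$ to $q'$ if and only if $d=c+kp$ for some progression $(c,p)$ from $q$ to $q'$ and some $k\in\mathbb N$.*

A jump chooses a progression and leaves $k$ as a variable.

#### 4.3.2 Rule Application

A node at depth $i$ is a triple $(q,\Omega,\Delta)$, and its time is a variable $\tau_i$. Here $q$ is a memory, $\Delta$ is a set of linear constraints, and $\Omega$ is a set of *obligations* $\mathsf G\langle x,y\rangle\alpha$ and $\mathsf F\langle x,y\rangle\beta$. The linear terms $x,y$ denote absolute times. Each obligation is *waiting* or *started*. The root is $(q_0,\emptyset,\{\tau_0=0\})$.

**JUMP.** This rule covers the *phase* $[\tau_i,\tau_{i+1}-1]$. It creates one child for each way of making the following choices.

1. Choose a set $P$ of symbolic timers. For each of them add one waiting obligation to $\Omega$:
$$
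\begin{aligned}
\mathsf G_{[a,b]}\alpha\quad&\text{adds}\quad\mathsf G\langle\tau_i+a,\ \tau_{i+1}-1+b\rangle\alpha,\\
\mathsf F_{[a,b]}\beta\quad&\text{adds}\quad\mathsf F\langle\tau_{i+1}-1+a,\ \tau_i+b\rangle\beta .
\end{aligned}
$$
These intervals are, respectively, the union and the intersection of the windows $[t+a,t+b]$ over the phase.

2. Start some waiting obligations. Let $M$ be the set of operands of all started obligations in $\Omega$. Then *finish* some started obligations, including all started $\mathsf F$-obligations, by removing them. An obligation may not start in an earlier phase than an older obligation of the same timer, and likewise for finishing.

3. Add the following constraints to $\Delta$.

| Obligation | Status | Constraint |
|---|---|---|
| $\mathsf G\langle x,y\rangle\alpha$ | still waiting | $\tau_{i+1}\le x$ |
| $\mathsf G\langle x,y\rangle\alpha$ | just finished | $y<\tau_{i+1}$ |
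| $\mathsf F\langle x,y\rangle\beta$ | just finished | $x\le\tau_i\le y$ |

4. Choose the child's memory $q'$ and a progression $(c,p)$ from $q$ to $q'$ in $\mathcal G(P,M)$. Add $\tau_{i+1}=\tau_i+c+pk_i$ to $\Delta$, where $k_i$ is a fresh variable.

A node is **accepted** if $\Omega=\emptyset$, $\Delta$ has a solution in $\mathbb N$, and $\mathcal G(\emptyset,\emptyset)$ has a fair path from $q$. Any other node is **rejected** if its depth is $B$ or $\Delta$ has no solution in $\mathbb N$. JUMP is applied to all remaining nodes.

#### 4.3.3 Correctness

The first two theorems hold for every permitted division of the timers.

**Theorem 5 (Soundness).** *If the tableau for $\varphi$ has an accepted node, then $\varphi$ is satisfiable.*

**Theorem 6 (Completeness).** *If $\varphi$ is satisfiable, then its tableau has an accepted node.*

**Theorem 7 (Size).** *Let $\varphi$ be a formula in normal form of effective size $N$, and make a timer symbolic exactly when $\rho\le\mu$. Then the tableau has depth at most $8N$ and has $2^{O(N^2)}$ nodes. It can be built, including all side conditions, in time $2^{O(N^2)}|\varphi|^{O(1)}$. The existence of an accepted node can also be decided in space polynomial in $N$ and $|\varphi|$.*

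**Corollary 8.** *Let $\varphi$ be in normal form.*

1. *Suppose that $\varphi$ is bounded and that every operator of positive span has positive width. Multiply all interval bounds by an integer $s\ge1$. Then the size of the tableau is bounded independently of $s$.*
2. *Regard the bounds of the outer operators as variables, keeping all other bounds fixed. The set of values for which $\varphi$ is satisfiable is defined by a computable existential Presburger formula.*

## 5 Optimality

We first show that the square in Theorem 7 is necessary. The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\varepsilon v})$.

**Theorem 9.** *Under ETH, satisfiability cannot be decided in time $2^{o(N^2)}|\varphi|^{O(1)}$. This holds even for bounded formulas over Boolean propositions in which $\mathsf X$ is the only temporal operator inside invariants.*

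We next ask whether the charge for nested operators is necessary. The *profile* of an operator in a bounded formula is $(a,\ell,\rho)\in\mathbb N^3$. Call $\mathcal S\subseteq\mathbb N^3$ *admissible* if it is downward closed and contains all $(a,\ell,0)$ and all $(1,0,\rho)$. Thus it allows all outer operators and $\mathsf X$.

Let $\mathrm{SAT}(\mathcal S)$ be satisfiability for bounded formulas in normal form whose profiles all lie in $\mathcal S$. A *skeleton* is a formula with its interval bounds erased. Let $\mathrm{SAT}(\mathcal S,\sigma)$ be the restriction to one skeleton $\sigma$, so that the input is just the list of bounds in binary.

**Theorem 10.** *Let $\mathcal S$ be admissible.*

1. *If $\min(a+\ell,\rho)$ is bounded on $\mathcal S$, the tableau decides $\mathrm{SAT}(\mathcal S)$ in time $2^{O(n^2)}|\varphi|^{O(1)}$. In particular, every $\mathrm{SAT}(\mathcal S,\sigma)$ is in P.*
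2. *If $\min(a+\ell,\rho)$ is unbounded but $\min(a,\rho)$ is bounded, then $\mathrm{SAT}(\mathcal S)$ is PSPACE-complete, and so is $\mathrm{SAT}(\mathcal S,\sigma)$ for some $\sigma$.*
3. *If $\min(a,\rho)$ is unbounded, then $\mathrm{SAT}(\mathcal S)$ is NEXPTIME-complete, and so is $\mathrm{SAT}(\mathcal S,\sigma)$ for some $\sigma$.*

Case 1 is exactly the case in which the charge $\min(\mu,\rho)$ is bounded. In case 2, no jump rule gives time polynomial in the bit length of the bounds for every skeleton, unless P = PSPACE. In case 3 this is impossible unconditionally, because P ≠ NEXPTIME.

## 6 Conclusions

We gave a sound and complete JUMP tableau for discrete-time STL whose size is bounded in terms of the effective size alone. The dependence of its running time on that parameter is optimal under ETH.

These are worst-case results, and we have not implemented the tableau. The guarded rule of [26] may be faster on formulas with large $N$ and few conflicting literals. Theorem 10 concerns classes defined by profiles, so it leaves room for tractable classes defined by the absence of conflicts or by arithmetic relations between bounds. Combining those features with the present rule is a natural next step.

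## A Theorem Proofs

**Proof of Lemma 1.** Given a schedule, choose $w(t)$ to satisfy the literals of $L_t$. We show by structural induction that every formula of $L_t$ holds at $t$. Literals, conjunctions and disjunctions are immediate, using (1) for the original until and release. Timers follow from (S4).

Suppose $L_t$ contains $\alpha\,\mathsf U\,\beta$ or $\beta\,\mathsf R\,\alpha$. Let $s\ge t$ be least with $\beta\in L_s$, or $s=\infty$ if there is none. By (S2), the formula stays in the labels throughout $[t,s]$. For $\mathsf U$, (S3) makes $s$ finite, and $\alpha$ is in the labels throughout $[t,s-1]$. For $\mathsf R$, $\alpha$ is in the labels throughout $[t,s]$. In both cases the formula holds at $t$.

Conversely, fix a model. We define the sets $D(\psi)$ from the top down, so that $\psi$ holds on $D(\psi)$. Put $D(\varphi)=\{0\}$. Each operand of a Boolean connective $\psi$ receives those instants of $D(\psi)$ at which it holds. For a temporal $\psi$, do the following for each $t\in D(\psi)$.

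- If $\psi=\mathsf G_{[a,b]}\alpha$, add $[t+a,t+b]$ to $D(\alpha)$.
- If $\psi=\mathsf F_{[a,b]}\beta$, add one witness to $D(\beta)$.
- If $\psi=\alpha\;\mathsf{sU}_{[0,b]}\,\beta$, let $s\le t+b$ be the first instant from $t$ on at which $\beta$ holds. Add $s$ to $D(\beta)$, $[t,s-1]$ to $D(\alpha)$, and $[t,s]$ to $D(\alpha\,\mathsf U\,\beta)$. If $b<\infty$, add $t$ to $D(\mathsf F_{[0,b]}\beta)$.
- If $\psi=\beta\;\mathsf{sR}_{[0,b]}\,\alpha$, $b<\infty$ and $\alpha$ holds throughout $[t,t+b]$, add $t$ to $D(\mathsf G_{[0,b]}\alpha)$ and $[t,t+b]$ to $D(\alpha)$.
- In the remaining release cases, define $s$ as for until, with $s=\infty$ if $\beta$ never holds from $t$ on. Then $s\le t+b$ and $\alpha$ holds throughout $[t,s]$. Add $[t,s]$ to $D(\alpha)$ and to $D(\beta\,\mathsf R\,\alpha)$, and add $s$ to $D(\beta)$ if it is finite.

By construction, the sets $L_t=\{\psi:t\in D(\psi)\}$ are labels and satisfy (S1)–(S4).

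The set of an operand of a temporal $\psi$ lies in $D(\psi)+[a,b]$, so its diameter exceeds that of $D(\psi)$ by at most $\ell$. A target receives at most one instant for each $t$, so its set has at most one element when $W(\psi)=0$. By induction, $D(\psi)$ has diameter at most $W(\psi)$ for every subformula occurrence. The set of an auxiliary timer is contained in that of its operator. ∎

**Proof of Lemma 2.** The conditions $L\supseteq C$ along the path are exactly (S1) and (S2). Given (S2), a formula $\alpha\,\mathsf U\,\beta$ stays in $C$ from some time on exactly when it violates (S3). It remains to show that the requirements for a stored timer $\theta$ are always met if and only if (S4) holds for $\theta$. Ages are read after item 1 of STEP.

Let $\theta=\mathsf G_{[a,b]}\alpha$. An active age $j$ at time $s$ means that $\theta\in L_{s-j}$ with $a\le j\le b$, so (S4) gives $\alpha\in L_s$. Conversely, let $\theta\in L_t$. By induction on $s\in[t+a,t+b]$, some active age at time $s$ is at most $s-t$, because the smallest active age is kept until it reaches $b$. So the requirements give $\alpha\in L_s$.

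Let $\theta=\mathsf F_{[a,b]}\beta$. If the requirement first fails at time $s$, then $\theta\in L_{s-b}$ and $\beta$ is in no label of $[s-b+a,s]$, which violates (S4). Conversely, suppose that $\theta\in L_t$ and that $\beta$ is in no label of $[t+a,t+b]$. Unless a requirement has already failed, at each $s$ in this interval some active age is at least $s-t$, because the largest one is kept. So a requirement fails by time $t+b$. ∎

**Proof of Lemma 4.** Given a progression, insert its closed walk $k$ times.

Conversely, take a walk of length $d$. If $d\le Q$, use $(d,0)$. Otherwise its first $Q$ edges contain a closed walk of some length $p\in[1,Q]$. Keep these $Q$ edges. As long as the remainder has at least $Qp$ edges, two of its positions have the same vertex and the same index modulo $p$; delete the part between them. This leaves a walk of length $c$ with $Q\le c<Q+Qp\le2Q^2$, and $d-c$ is a nonnegative multiple of $p$. ∎

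**Proof of Theorem 5.** Take an accepted node at depth $r$ and a solution of its constraints. Let $0=t_0<\dots<t_r$ be the values of the $\tau_i$, and let $P_i,M_i$ be the choices for phase $i$. By Lemma 4, the memories at depths $i$ and $i+1$ are joined by a walk of length $t_{i+1}-t_i$ in $\mathcal G(P_i,M_i)$. Concatenate these walks and append the final fair path. By Lemmas 1 and 2, it suffices to verify (S4) for symbolic timers on the resulting labels.

Let $\theta\in L_t$ be symbolic. Then $t$ lies in a phase $i<r$ with $\theta\in P_i$. That phase created an obligation with endpoints $x,y$. Since $\Omega$ is empty at the end, the obligation finished in some phase $j\ge i$.

If $\theta=\mathsf F_{[a,b]}\beta$, then $\beta\in M_j\subseteq L_{t_j}$ and $t+a\le x\le t_j\le y\le t+b$.

If $\theta=\mathsf G_{[a,b]}\alpha$, let $s\in[t+a,t+b]\subseteq[x,y]$. As $t_i\le x$ and $y<t_{j+1}$, the instant $s$ lies in a phase $h$ with $i\le h\le j$. The obligation was not left waiting in that phase, since this would give $s<t_{h+1}\le x$. Hence $\alpha\in M_h\subseteq L_s$. ∎

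**Proof of Theorem 6.** Take a schedule as in Lemma 1, and its fair path from Lemma 2.

*Covering the symbolic timers.* Let $\theta$ be symbolic. Since $D(\theta)$ has diameter at most $W$, it splits into at most $\rho+1$ nonempty blocks of diameter at most $\ell$. To a block with least element $e$ and greatest element $f$ we associate at most two pairs $(I,J)$ of finite nonempty intervals, such that the intervals $I$ cover the block.

- For $\theta=\mathsf G_{[a,b]}\alpha$, take $I=[e,f]$ and $J=[e+a,f+b]$. Since $f+a\le e+b$, the interval $J$ is the union of the windows of $e$ and $f$. Hence $J\subseteq D(\alpha)$.
- For $\theta=\mathsf F_{[a,b]}\beta$, the window of each $t$ in the block contains both $f+a$ and a point of $D(\beta)$. It therefore contains the last point of $D(\beta)$ not after $f+a$, or the first one not before $f+a$. For each of these at most two points $z$ that lies in such a window, take $I=[z-b,z-a]\cap\mathbb N$ and $J=\{z\}$.

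Collect $0$ and the numbers $\min K$ and $1+\max K$ for all these intervals $K$. Sort them as $0=t_0<\dots<t_r$. Each timer contributes at most $8(\rho+1)$ numbers, so $r\le B$. Every $I$ and every $J$ is a union of phases $[t_i,t_{i+1}-1]$ with $i<r$.

*Choosing the branch.* Assign $t_i$ to $\tau_i$. Let $P_i$ consist of the timers having a pair $(I,J)$ such that $I$ contains phase $i$. Every symbolic timer occurring in a label of that phase belongs to $P_i$. Consider the obligation that $\theta\in P_i$ creates. Its endpoints $x,y$ satisfy $x\ge t_i$.

- If it is $\mathsf G\langle x,y\rangle\alpha$, then $[x,y]\subseteq J$. Start it in the phase containing $x$, and finish it in the phase containing $y$. Its constraints hold. All phases from start to finish lie in $J$, so all their labels contain $\alpha$.
- If it is $\mathsf F\langle x,y\rangle\beta$, then $x\le z\le y$, because phase $i$ lies in $[z-b,z-a]$. Start and finish it in the first phase $j$ with $t_j\ge x$ whose labels all contain $\beta$. The phase $\{z\}$ is a candidate, so $x\le t_j\le z\le y$.

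For a fixed timer, $x$ and $y$ increase with $i$. The starting and finishing phases are therefore nondecreasing in $i$, as the rule demands.

Every label of phase $i$ now contains $M_i$, so this part of the path lies in $\mathcal G(P_i,M_i)$. Lemma 4 supplies a progression and a value of $k_i$ for it. After $r$ jumps, $\Omega$ is empty and all constraints are satisfied. No symbolic timer occurs from $t_r$ on, so the rest of the path is a fair path in $\mathcal G(\emptyset,\emptyset)$. No earlier node of this branch is rejected. Hence the node reached, or one of its ancestors, is accepted. ∎

**Proof of Theorem 7.** With the stated division, $m\le3N$ and $B\le8N$. This gives the depth bound.

A node at depth $r$ is determined by two kinds of data. The first is $(P,q',c,p)$ for each phase, with at most $2^{n+2}Q^4$ choices per phase. The second is, for each timer, the list of starting phases and the list of finishing phases of its obligations. Each list is nondecreasing, has a known length at most $r$, and takes values in $\{0,\dots,r-1,\infty\}$. So it has at most $4^r$ possibilities. The number of nodes at depth $r$ is thus at most

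$$
\big(2^{5n+2}Q^4\big)^r\le2^{7mr},
$$

and the tableau has at most $2^{7mB+1}=2^{O(N^2)}$ nodes.

Consistency of a set of literals is decided in time $2^{O(n)}|\varphi|^{O(1)}$ and polynomial space, by splitting disequalities and using linear programming. Hence a graph $\mathcal G(P,M)$ is built in time $2^{O(m)}|\varphi|^{O(1)}$. Its progressions are found from Boolean matrix powers, and its fair paths from strongly connected components, in time $2^{O(m)}$.

Each system $\Delta$ has at most $2B+1$ variables and bit length polynomial in $N$ and $|\varphi|$. Integer feasibility for a system of bit length $s$ in $v$ variables is decidable in time $v^{O(v)}s^{O(1)}$ [14]. Multiplying these costs by the number of nodes gives the time bound.

For the space bound, guess a branch; its description has polynomial length. Verify each progression by guessing the walks edge by edge, with counters of $O(m)$ bits. Verify fairness by guessing a reachable closed walk of positive length that, for each $\mathsf U$-formula, visits a memory omitting it. Integer feasibility is in NP. Savitch's theorem makes the procedure deterministic. ∎

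**Proof of Corollary 8.** For part 1, scaling multiplies all spans and widths by $s$. An operator of span $0$ still costs nothing. Any other has repetition number $\lfloor sW/(s\ell+1)\rfloor\le W/\ell$. So $N$ is bounded independently of $s$.

For part 2, make the timers of outer operators symbolic and store all others. Outer operators have $\rho=0$ for all values of their bounds. Thus neither $B$ nor the graphs $\mathcal G(P,M)$ depend on those values, which enter the constraints linearly. Expand the tree to depth $B$ without accepting or rejecting nodes. Take the disjunction of the systems $\Delta$ over all nodes with $\Omega=\emptyset$ and a fair path in $\mathcal G(\emptyset,\emptyset)$, and quantify the $\tau_i,k_i$ existentially. By Theorems 5 and 6, this formula, together with the conditions $a\le b$, defines the required set. ∎

## B Lower-Bound Constructions

Notation in each subsection is local, apart from $n$, $N$ and profiles.

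### B.1 Proof of Theorem 9

Call a CNF formula *$v$-sparse* if it has at most $v$ variables and $v$ clauses, at most three literals per clause, and at most three occurrences per variable. By the sparsification lemma [12] and the linear reduction of [24], ETH excludes a $2^{o(v)}$ algorithm for their satisfiability.

**Lemma 11.** *From a $v$-sparse formula one can compute, in time $2^{O(\sqrt v)}$, numbers $k,d=O(\sqrt v)$, moduli $1\le M_g<2^d$ and sets $S_g\subseteq[0,M_g-1]$ for $0\le g<k$, with the following property. The formula is satisfiable if and only if some $x\in\mathbb N$ has $x\bmod M_g\in S_g$ for every $g$.*

*Proof.* Let $s=\lceil v^{1/4}\rceil$; we may assume $s\ge2$. Arrange the variables in $s$ rows, each made of $s$ groups of at most $s^2$ variables. Arrange the clauses in the same way. Each row accounts for at most $3s^3$ literal occurrences.

For each pair of a variable row and a clause row, divide the occurrences joining them into *packets* of size $s^2$, allowing one smaller packet. Each row is then involved in at most $3s+s=4s$ packets. Call the groups and packets *sites*. There are $k\le6s^2$ sites.

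Give each occurrence two bits. The first belongs to the *bundle* indexed by its variable group and its packet. The second belongs to the bundle indexed by its packet and its clause group. Every site is incident with at most $4s$ bundles, which contain at most $3s^2$ bits in total. Impose these conditions on the incident bits:

- at a variable group, all first bits of the same variable agree;
- at a packet, the two bits of each occurrence agree;
- at a clause group, the second bits, read as values of the variables, satisfy its clauses.

These conditions can be met simultaneously exactly when the formula is satisfiable.

Give each of the $O(s^3)$ bundles $e$ its own prime $p_e=s^{O(1)}$. Let $m_e$ be the least power of $p_e$ that is at least $2^{|e|}$. An integer $x$ assigns to $e$ the $|e|$ lowest bits of $x\bmod m_e$. By the Chinese remainder theorem, every assignment of all the bits arises from some $x$.

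For a site $g$, let $M_g$ be the product of the incident $m_e$. Then $M_g\le2^{3s^2}s^{O(s)}=2^{O(s^2)}$, and $x\bmod M_g$ determines all bits incident with $g$. Let $S_g$ consist of the residues that meet the condition at $g$. It is computed by enumeration. ∎

The sets $S_g$ are too large to be written into a formula with $O(d+k)$ nodes, so we place them in its interval bounds.

*Encoding the sets.* Put $h=2d+1$. For $r\in S_g$, let $y(g,r)$ be the $h$-bit number consisting of a $1$, then $M_g$ on $d$ bits, then $r$ on $d$ bits. By Ingham's theorem [13], $[z,z+z^{2/3}]$ contains a prime for all sufficiently large $z$. Apply it to $z=y(g,r)\,2^{2h}<2^{3h}$, increasing $d$ by a constant if necessary. Since $z^{2/3}<2^{2h}$, we obtain a prime $\pi(g,r)$ with exactly $3h$ bits whose first $h$ bits are $y(g,r)$. It is found by exhaustive search in time $2^{O(d)}$. Set

$$
C_g=\prod_{r\in S_g}\pi(g,r),\qquad \Pi=\prod_gM_g,\qquad T=1+\max(\Pi,C_0,\dots,C_{k-1}).
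$$

A product of two of these primes has more than $3h$ bits. Hence *the divisors of $C_g$ with exactly $3h$ bits are precisely the $\pi(g,r)$ with $r\in S_g$.*

*The formula.* Use propositions $\mathit{new},\mathit{div},\mathit{test}$, and propositions for the bits of three registers: $K$ and $Z$ with $3h$ bits, and $Y$ with $d$ bits. Write $M(K)$ and $r(K)$ for the two $d$-bit fields after the first bit of $K$. Let $\mathrm{inc}(u,u')$ be $u+1$ if $u+1<u'$, and $0$ otherwise. Let $\chi$ state that:

- the first bit of $K$ is $1$;
- $\mathit{new}$ implies $Z=Y=0$;
- unless $\mathit{new}$ holds at the next instant, the next values of $K,Z,Y$ are $K$, $\mathrm{inc}(Z,K)$ and $\mathrm{inc}(Y,M(K))$;
- $\mathit{div}$ implies $Z=0$, and $\mathit{test}$ implies $Y=r(K)$.

This is a Boolean circuit of size $O(d)$ on current and next bits. With one fresh proposition per gate, $\chi$ has $O(d)$ nodes and its only temporal operator is $\mathsf X$. Define

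$$
\begin{aligned}
\varphi={}&\mathsf G_{[0,kT-1]}\chi\ \land\ \mathsf F_{[0,\Pi-1]}\Big(\bigwedge_{g<k}\mathsf X^{gT}\mathit{test}\Big)\\
&\land\bigwedge_{g<k}\Big(\mathsf X^{gT}\mathit{new}\ \land\ \mathsf G_{[gT+1,\,gT+T-1]}\neg\mathit{new}\ \land\ \mathsf X^{gT+C_g}\mathit{div}\Big).
\end{aligned}
$$

*Correctness.* In a model, $K$ is constant on the block $[gT,gT+T-1]$, and $Z=j\bmod K$ at time $gT+j$ in that block. The occurrence of $\mathit{div}$ forces $K\mid C_g$, so $K=\pi(g,r)$ for some $r\in S_g$. Consequently $Y=j\bmod M_g$ at time $gT+j$. If $x$ witnesses $\mathsf F_{[0,\Pi-1]}$, then $\mathit{test}$ holds at $gT+x$, and so $x\bmod M_g=r\in S_g$. This holds for every $g$.

Conversely, take a solution $x$ of Lemma 11; we may assume $x<\Pi$. In block $g$, put $K=\pi(g,x\bmod M_g)$ and let $Z,Y$ count from $0$. Make $\mathit{new}$ true exactly at multiples of $T$, make $\mathit{div}$ and $\mathit{test}$ true only where demanded, and give the gates their computed values. This is a model.

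The formula has $O(d+k)$ nodes. Every operator is outer or is an $\mathsf X$, so $N\le2n=O(\sqrt v)$. Its bit length and construction time are $2^{O(\sqrt v)}$. An algorithm running in time $2^{o(N^2)}|\varphi|^{O(1)}$ would therefore decide $v$-sparse formulas in time $2^{o(v)}$, contradicting ETH. ∎

### B.2 Proof of Theorem 10

*Upper bounds.* In case 1, $\mu\le a+\ell$ gives $N=O(n)$, and Theorem 7 applies. In case 2, each operator costs at most $\min(a,\rho)+\lceil\log_2(\ell+1)\rceil$. Hence $N=O(|\varphi|)$, and the space bound of Theorem 7 applies. In case 3 we argue as in [15]. The horizon is at most exponential in $|\varphi|$, so we guess the truth values of all literals up to it, check consistency at each instant, and evaluate the formula.

For the lower bounds, downward closure gives all profiles $(0,\ell,\rho)$ in case 2, and all profiles $(a,0,\rho)$ in case 3. Given a nonempty binary word $z$, let $x\ge2$ be the number with binary expansion $1z$.

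*Hardness in case 2.* By padding, fix a PSPACE-complete language decided in deterministic linear space. Use the standard simulation by counters [10]: the two halves of the tape are stored as numbers, and a head move is a multiplication and a division by a constant. This gives a fixed deterministic counter machine that decides membership of $z$ when started with $x$ in counter $1$ and $0$ in the others. Its counter values, and hence its running time, are polynomial in $x$. Choose a constant $c\ge2$ such that both are less than $T=x^c$. Let halting states loop without changing the counters.

A *transition* $e$ is a state together with a specification of which counters are zero. It determines the next state and a change $\delta_j(e)\in\{-1,0,1\}$ for each counter $j$. Use a proposition for each transition, a proposition $p_j$ for each counter $j\ge1$, and a clock proposition $p_0$. For $u\ge2$, the formula

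$$
\mathrm{Gap}_u(p)=\mathsf X\big(\mathsf G_{[0,u-2]}\neg p\land\mathsf F_{[0,u-1]}\,p\big)
$$

says that the next occurrence of $p$ is exactly $u$ steps away. Let $\chi$ be the conjunction of the following, over all transitions $e$ and counters $j$:

1. exactly one transition proposition holds;
2. $p_0\to\mathrm{Gap}_T(p_0)$;
3. $e\land p_j\to\mathrm{Gap}_{T+\delta_j(e)}(p_j)$;
4. $e\land p_0\to p_j$ if $e$ specifies that counter $j$ is zero, and $e\land p_0\to\neg p_j$ otherwise;
5. $e\to\mathsf X\big((\neg p_0\land e)\lor(p_0\land\eta_e)\big)$, where $\eta_e$ is the disjunction of the transitions leaving the next state of $e$.

Let $\iota$ assert $p_0$, $\neg p_1$, $\mathrm{Gap}_x(p_1)$, all $p_j$ with $j\ge2$, and some transition leaving the initial state. Let $\mathit{acc}$ assert some transition leaving the accepting state. Consider

$$
\iota\land\mathsf G_{[0,T^2-1]}\chi\land\mathsf F_{[0,T^2-1]}\mathit{acc}.
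$$

Call $[iT,iT+T-1]$ round $i$, and let $v_j(i)$ be the value of counter $j$ after $i$ steps of the machine. In a model, item 2 puts $p_0$ exactly at the start of each round $i<T$. We claim that the first $p_j$ of such a round is at $iT+v_j(i)$, and that the transition at its start leaves the state reached after $i$ steps.

For $i=0$ this is $\iota$. If it holds for $i$, item 4 forces the correct transition $e$, and item 5 keeps $e$ throughout the round and passes on its next state. Item 3 places the next $p_j$ at $(i+1)T+v_j(i+1)$. This proves the claim.

Thus a model exists only if the machine accepts. Conversely, this encoding of an accepting run is a model. The skeleton does not depend on $z$, the bounds have $O(|z|)$ bits, and every operator is $\mathsf X$ or has offset $0$.

*Hardness in case 3.* By padding, fix a NEXPTIME-complete language accepted in nondeterministic time $2^{O(|z|)}$. Some fixed one-tape nondeterministic machine then accepts $1^x$, in time polynomial in $x$, exactly when $z$ is in the language.

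The Cook–Levin construction [21] gives a fixed alphabet, a fixed set of legal $2\times3$ windows, and $T=x^c\ge x+4$ for a constant $c$, with the following property. The machine accepts if and only if some $T\times T$ table has first row $\#\,q_{\mathrm{in}}\,1^x\,\sqcup\cdots\sqcup\,\#$, has only legal windows, and contains $q_{\mathrm{acc}}$.

Write the rows one after another in time. Use one proposition per symbol, with $\mathit{one}$ for the symbol $1$, and a proposition $\mathit{end}$. Take the conjunction of

$$
\begin{aligned}
&\mathsf G_{[0,T^2-1]}(\text{exactly one symbol})\ \land\ \mathsf F_{[0,T^2-1]}\,q_{\mathrm{acc}},\\
&\#\land\mathsf Xq_{\mathrm{in}}\land\mathsf G_{[2,x+1]}\mathit{one}\land\mathsf G_{[x+2,T-2]}{\sqcup}\land\mathsf X^{T-1}\#,\\
&\mathsf G_{[0,T-2]}\neg\mathit{end}\land\mathsf X^{T-1}\mathit{end}\land\mathsf G_{[0,T^2-1]}(\mathit{end}\leftrightarrow\mathsf X^T\mathit{end}),\\
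&\mathsf G_{[0,T^2-T-1]}\Big(\mathit{end}\lor\mathsf X\,\mathit{end}\lor\bigvee\big(c_1\land\mathsf Xc_2\land\mathsf X^2c_3\land\mathsf X^T(c_4\land\mathsf Xc_5\land\mathsf X^2c_6)\big)\Big),
\end{aligned}
$$

where the disjunction ranges over the legal windows with upper row $c_1c_2c_3$ and lower row $c_4c_5c_6$.

The third line marks exactly the last column, so the fourth line checks exactly the windows of the table. The formula is therefore satisfiable if and only if the table exists. Its skeleton does not depend on $z$, its bounds have $O(|z|)$ bits, and every operator that is not outer has width $0$. ∎
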